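# THE ORDER OF SEARCH IN A KNAPSACK ALGORITHM: A CUBE ROOT LAW

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lifschitz's knapsack algorithm selects, from the rankings of the weights and profits, a set of about $e^{2\sqrt n}$ vectors on average. Suppose that the weights and profits are independent, with smooth positive densities on $[0,1]$, and that the capacity is a fixed fraction of the expected total weight. We show that the same rankings suffice to order this set so that, with high probability, the optimum is among its first $e^{2\sqrt[3]{n}}$ members. The best exponent is $n^{1/3}$ times an explicit integral times an absolute constant.

*Key words and phrases.* Knapsack problem, ordinal information, random permutation, Brownian motion, entropy.

An enumerative method makes two choices: which solutions to examine, and in what order. The first determines how long it takes to be certain of the answer. The second determines how soon the answer is actually met.

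Lifschitz [1] analyzed a knapsack algorithm that selects its vectors by comparing weights with weights and profits with profits. For a random problem, the expected number of selected vectors is $e^{(2+o(1))\sqrt n}$. By a theorem of Lifschitz and Pittel [2], the logarithm of the typical number is also of order $\sqrt n$. The order of examination has no effect on these counts, and [1] leaves it unspecified. We ask how early the optimum can be made to appear if the order, too, must be obtained from the two rankings.

For smooth distributions the answer is $\exp((\kappa I+o(1))n^{1/3})$. Here $I$ is an explicit integral, and $\kappa$ is the entropy per unit time of the partition of a Poisson process by a Brownian path. We bound $\kappa$ but have no closed form for it. A single ordering rule attains this answer without knowing the distributions or the capacity, and no rule does better even if it knows them. As in [1], we count the vectors examined and not the work of generating them.

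When the numerical data are used, much more is possible. The optimum is then close to the greedy solution, a fact exploited and quantified by Balas and Zemel [3], Lueker [4], and Goldberg and Marchetti-Spaccamela [5]. Beier and Vöcking [6] solve the random problem in expected polynomial time. Our Lemma 3 is a crude version of the estimates in [4], [5]. The rankings, however, do not determine the greedy solution, and our task is to measure how much they leave open. We know of no earlier treatment of this question.

**1.** A knapsack problem $p=\langle a,c,w\rangle$ asks for the maximum of $c\cdot x$ over all $x\in\{0,1\}^n$ with $a\cdot x\le w$. We take the weights $a_i$ to be positive and distinct, and likewise the profits $c_i$. Let $\alpha_i$ be the rank of $a_i$ among the weights and $\gamma_i$ the rank of $c_i$ among the profits, smallest first.

The algorithm of [1] examines the set $B_p$ of zero-one vectors $x$ such that $x_i\le x_j$ whenever $a_i>a_j$ and $c_i<c_j$. This set depends only on $\alpha,\gamma$ and contains every optimal solution. If certainty is required, none of its members can be dropped.

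PROPOSITION. *Every $x\in B_p$ is the only optimal solution of some problem with the rankings $\alpha,\gamma$.*

PROOF. Let $l_j=\max\{a_i: x_i=1,\ c_i\le c_j\}$, where $\max\emptyset=0$. Then $l_j\ge a_j$ if $x_j=1$, and $l_j<a_j$ if $x_j=0$. For small $\varepsilon>0$, the profits $c'_j=l_j+\varepsilon\gamma_j$ have the ranking $\gamma$, and $c'_j-a_j$ is positive if $x_j=1$ and negative if $x_j=0$. Take the capacity $a\cdot x$. For every feasible $y\ne x$,
$$c'\cdot(y-x)=(c'-a)\cdot(y-x)+a\cdot(y-x)<0.\qquad\square$$

A *rank procedure* receives $\alpha,\gamma$ and lists the members of $B_p$ in some order. It may use random numbers independent of $p$. The order is fixed before any vector is evaluated.

Consider the following random problem. All $a_i,c_i$ are independent. The weights have density $f$ and the profits have density $g$, both supported on $[0,1]$ and positive and twice continuously differentiable there. The capacity is $w=\beta n$, where $0<\beta<Ea_1$. The optimal solution $x^*$ is almost surely unique. Let $N$ be its position in the list.

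The function $\theta\mapsto E(a_1;\,c_1>\theta a_1)$ decreases from $Ea_1$ to $0$ and has a continuous negative derivative. Let $\lambda$ be the point at which it equals $\beta$, and put
$$I=\int_0^{\min(1,1/\lambda)}\Big\{f(t)\cdot\lambda g(\lambda t)\cdot\big[f(t)+\lambda g(\lambda t)\big]\Big\}^{1/3}dt .$$
An event holds *with overwhelming probability* (w.o.p.) if the probability that it fails decreases faster than every power of $1/n$.

THEOREM. *There are an absolute constant $\kappa$, with $1.01<\kappa<1.54$, and a rank procedure $\mathcal P$ such that the following holds for all $f,g,\beta$ as above and all $\varepsilon>0$.*

(a) *For $\mathcal P$, w.o.p. $\ln N\le(\kappa I+\varepsilon)n^{1/3}$.*

(b) *For every rank procedure, even one depending on $f,g,\beta$, w.o.p. $\ln N\ge(\kappa I-\varepsilon)n^{1/3}$. The probability estimate is uniform over procedures.*

COROLLARY. *Under the same assumptions, w.o.p. $x^*$ is among the first $e^{2\sqrt[3]{n}}$ vectors listed by $\mathcal P$. The minimum of $E\ln N$ over rank procedures and the conditional entropy of $x^*$ given $\alpha,\gamma$ are both asymptotic to $\kappa In^{1/3}$.*

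EXAMPLE. For uniform weights and profits, $I=(s+s^2)^{1/3}$, where $s=\min(\sqrt{6\beta},\ \tfrac32-3\beta)$.

Informally, the exponent arises as follows. In the plane of ranks the items have density $1/n$, and the boundary of the greedy solution fluctuates like a Brownian path. Over a length $\tau$ it is uncertain within an area of order $\tau^{3/2}$. Thus about one item is in doubt for every $n^{2/3}$ ranks.

Below, $C$ denotes various positive constants, and $\tilde O$ denotes a bound up to a power of $\ln n$. From §3 on, constants may depend on $f,g,\beta,\varepsilon$, and $n$ is large.

**2.** We first define $\kappa$. Let $\Omega$ be a Poisson process of intensity 1 in $[0,T]\times\mathbf R$. Let $W,W'$ be standard Brownian motions, independent of $\Omega$ and of each other. Let $X,X'$ be the sets of points of $\Omega$ above their graphs. Put
$$Y_T=-\ln P[X'=X\mid\Omega,W],\qquad H(T)=EY_T .$$
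Given $\Omega$, the set $X$ has countably many possible values, and $H(T)$ is its conditional entropy. Define $Y_{T,R}$ in the same way, using only the points $(t,y)\in\Omega$ with $|y|<R$. Then $Y_{T,R}$ increases to $Y_T$ as $R\to\infty$.

LEMMA 1. *The limit $\kappa=\lim_{T\to\infty}H(T)/T$ exists, and $1.01<\kappa<1.54$.*

PROOF. Split an interval of length $T+T'$ at $T$ and apply the chain rule for entropy. Revealing the whole path on $[0,T]$ can only decrease the conditional entropy of the second part of $X$. It makes that entropy equal to $H(T')$, since a Poisson process is invariant under shifts. Hence $H(T+T')\ge H(T)+H(T')$. As $H\ge0$, the limit exists and equals $\sup H(T)/T$.

By Jensen's inequality and Brownian scaling,
$$H(T)\ge-\ln P[X'=X]=-\ln E\exp\Big(-\int_0^T|W-W'|\Big)=-\ln E\exp\Big(-\sqrt2\,T^{3/2}\int_0^1|W|\Big).$$
Kac's formula [7] gives
$$\ln E\exp\Big(-s\int_0^1|W|\Big)\sim-\zeta\,(s^2/2)^{1/3}\qquad(s\to\infty),$$
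where $-\zeta=-1.0187\ldots$ is the largest zero of the derivative of the Airy function. Therefore $\kappa\ge\zeta$.

For the upper bound, fix $R$. Number the points $(t_j,y_j)\in\Omega$ with $|y_j|<R$ from left to right, and label each as lying above or below $W$. Condition on $\Omega$ and on the labels of the points with $t_j<t$. Let $u(t,\cdot)$ be the conditional distribution function of $W(t)$, and $m(t)$ its mean. This distribution is a convolution with a normal law, so it has a positive continuous density. Put
$$v=u(1-u),\qquad D(t,y)=\int_{-\infty}^y(m-z)\,u(t,dz)=\int_y^\infty(z-m)\,u(t,dz).$$
A subscript $j$ will indicate the value at $(t_j,y_j)$.

The $j$th label changes the conditional mean of $W(T)$ by $-D_j/u_j$ with probability $u_j$, and by $D_j/(1-u_j)$ otherwise. Since martingale differences are orthogonal,
$$E\sum_jD_j^2/v_j\le EW(T)^2=T.\tag{1}$$

Let $\psi(u)=[u(1-u)]^{1.58}$. Fix $t$ and write $r=(y-m)/D$. Since $\partial D/\partial y=-(y-m)\,\partial u/\partial y$,
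$$\frac{\partial}{\partial y}\big(r\psi(u)\big)=\frac{\psi(u)}D+\big[r\psi'(u)+r^2\psi(u)\big]\frac{\partial u}{\partial y}\ \ge\ \frac{\psi(u)}D-\frac{\psi'(u)^2}{4\psi(u)}\,\frac{\partial u}{\partial y}.$$
Also $D\ge|y-m|\,v$, so $r\psi(u)\to0$ as $y\to\pm\infty$. Hence
$$\int_{-\infty}^\infty\frac{\psi(u)}D\,dy\le\int_0^1\frac{\psi'^2}{4\psi}\,du=\frac{1.58^2}{1.16}\int_0^1[u(1-u)]^{0.58}du<0.74 .$$
The equality is an integration by parts, and the last integral is at most $(\pi/8)^{0.84}(1/6)^{0.16}$ by Hölder's inequality. The functions $u(t,\cdot)$ and $D(t,\cdot)$ do not depend on the points with abscissa $\ge t$. The formula for the mean of a sum over a Poisson process therefore gives
$$E\sum_jv_j^{1.58}/D_j\le0.74\,T.\tag{2}$$

Let $h(u)=-u\ln u-(1-u)\ln(1-u)$. Topsøe [8] proved that $h(u)\le(4v)^{1/\ln4}\ln2$, and $1/\ln 4>0.72$. Moreover,
$$v^{0.72}=(D^2/v)^{1/3}(v^{1.58}/D)^{2/3}.$$
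By the chain rule, Hölder's inequality, (1) and (2),
$$EY_{T,R}=E\sum_jh(u_j)\le4^{0.72}(\ln 2)\,(0.74)^{2/3}\,T<1.539\,T.$$
Now let $R\to\infty$. $\square$

LEMMA 2. *If $T$ is large and $R\ge T^2$, then*
$$P[Y_{T,R}>T^2]\le Ce^{-T/C},\qquad E\min(Y_{T,R},T^2)=H(T)+O(1).$$

PROOF. Let $z\ge T^2$, and consider the box $[0,T]\times[-z/(8T),\,z/(8T)]$, of area $z/4$. It contains more than $z/2$ points with probability at most $e^{-z/C}$. The path leaves it with probability at most $4\exp(-z^2/(128T^3))$. If neither happens, $X$ is one of at most $2^{z/2}$ sets determined by $\Omega$. Those among them whose conditional probability is below $e^{-z}$ have total conditional probability at most $2^{z/2}e^{-z}$. Thus
$$P[Y_T>z]\le Ce^{-z/(CT)}\qquad(z\ge T^2).$$
This proves the first assertion and shows that $E\min(Y_T,T^2)=H(T)+O(1)$.

The probability that $\max|W|\ge R$ is at most $4e^{-T^3/2}$, and the same holds for $W'$. When $\max|W|<R$, we therefore have
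$$e^{-Y_T}\le e^{-Y_{T,R}}\le e^{-Y_T}+4e^{-T^3/2},$$
so $\min(Y_T,T^2)$ and $\min(Y_{T,R},T^2)$ differ by at most $\ln2$. The second assertion follows. $\square$

**3.** We return to the knapsack problem. Let $d(x,x')$ be the number of coordinates in which $x$ and $x'$ differ. Define $x^\theta$ by setting $x_i^\theta=1$ exactly when $c_i>\theta a_i$. Put $\delta=n^{-1/2}\ln n$, and let $M$ be the set of multiples of $1/n$ within $2\delta$ of $\lambda$.

LEMMA 3. *W.o.p. there is $\theta\in M$ with $d(x^*,x^\theta)=\tilde O(n^{1/4})$.*

PROOF. Let $\mu$ be the least $\theta\ge0$ for which $x^\theta$ is feasible. Hoeffding's inequality, applied to $a\cdot x^{\lambda\pm\delta}$, shows that w.o.p. $|\mu-\lambda|\le\delta$. Then, almost surely, $\mu=c_s/a_s$ for exactly one $s$. The unused capacity $r=w-a\cdot x^\mu$ is less than $a_s$, so $r\le1$ and $\mu r\le1$.

A grid of mesh about $\delta/2$ shows that w.o.p. every axis-parallel square of side $\delta$ in $[0,1]^2$ contains a point $(a_i,c_i)$. If $\mu r\ge(\mu+1)\delta$, apply this to
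$$[r-\delta,\ r]\times[\mu(r-\delta)-\delta,\ \mu(r-\delta)].$$
The item obtained is not used by $x^\mu$ and fits into the unused capacity. Hence
$$c\cdot(x^*-x^\mu)\ge\mu r-(\mu+1)\delta .$$
This inequality is trivial if $\mu r<(\mu+1)\delta$. On the other hand,
$$c\cdot(x^*-x^\mu)=\mu\,a\cdot(x^*-x^\mu)-\sum_{i:\,x_i^*\ne x_i^\mu}|c_i-\mu a_i|,$$
and $a\cdot(x^*-x^\mu)\le r$. So the last sum is at most $(\mu+1)\delta$.

By Chernoff's bound, w.o.p. for every $\theta\in M$ only $O(n^{1/4})$ items satisfy $|c_i-\theta a_i|\le2n^{-3/4}$. Choose $\theta\in M$ within $1/n$ of $\mu$. All the other items have $x_i^\theta=x_i^\mu$ and $|c_i-\mu a_i|>n^{-3/4}$. At most $(\mu+1)\delta n^{3/4}$ of them can have $x_i^*\ne x_i^\mu$. $\square$

**4.** We now describe $\mathcal P$. Renumber the items so that $a_1<\dots<a_n$, and let $\rho(i)$ be the rank of $c_i$. The permutation $\rho$ is uniformly distributed, and the rankings are independent of the two ordered samples.

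The *cell* $(i,j)$, for $1\le i,j\le n$, is the square $(i-1,i]\times(j-1,j]$. It is *occupied* if $j=\rho(i)$. For any fixed set $A$ of cells,
$$P[\text{at least $r$ cells of $A$ are occupied}]\le\binom{|A|}r(n-r)^{-r}\le\Big(\frac{e|A|}{r(n-r)}\Big)^r.\tag{3}$$
The procedure begins by choosing a uniform random point in each occupied cell, independently. Call the set of these points $\omega$.

Put $\ell=\lfloor n^{0.7}\rfloor$ and $t_k=k\ell$. For $0\le k<n/\ell$, the $k$th *block* is $(t_k,t_{k+1}]\cap(0,n]$. A *scheme* $S$ assigns to each block a polynomial $Q_k$ of degree at most 2 and a number $\sigma_k\ge0$. The coefficients of $Q_k$ and the numbers $\sigma_k$ must be multiples of $n^{-2}$ in $[-n^2,n^2]$.

Let $W=(W_k)$ be a family of independent standard Brownian motions on $[0,\ell]$, independent of $\omega$. Let $\overline W_k$ be $W_k$ truncated to the range $[-\sqrt n,\sqrt n]$. Consider the curve given in the $k$th block by
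$$y=Q_k(t)+\sigma_k\overline W_k(t-t_k).\tag{4}$$
Let $\xi(S,W)$ be the zero-one vector whose $i$th coordinate is 1 exactly when the $i$th point of $\omega$ lies above this curve. Define
$$q_S(x)=P[\xi(S,W)=x\mid\omega],\qquad \nu(x)=\sum_S\ \sum_{x':\,d(x,x')\le n^{0.3}}q_S(x').$$
*The procedure $\mathcal P$ lists $B_p$ in decreasing order of $\nu$*, breaking ties lexicographically. Its definition does not involve $f,g,\beta$. If $L$ is the number of terms in the double sum, then
$$\sum_{x\in\{0,1\}^n}\nu(x)=L,\qquad \ln L=O(n^{0.3}\ln n)=o(n^{1/3}).\tag{5}$$

To analyze $\mathcal P$, we construct a particular family $W$ and schemes $S_\theta$ that imitate the vectors $x^\theta$. Extend $g$ to a positive twice continuously differentiable function on $[0,\infty)$. Let $F,G$ be the integrals of $f,g$ from 0, and put
$$\phi_\theta(u)=G(\theta F^{-1}(u)),\qquad\phi=\phi_\lambda,\qquad\chi=\frac{\partial\phi_\theta}{\partial\theta}\Big|_{\theta=\lambda},\qquad\Phi(t)=n\phi(t/n).$$
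The function $\phi$ has three continuous derivatives on $[0,1]$, and $\phi'>0$ there. Put $u^*=F(\min(1,1/\lambda))$. Then $\phi(u^*)\le1$, with equality if $u^*<1$. Call the $k$th block *regular* if $k\ge1$ and $t_{k+1}\le nu^*-\ell$.

We use the theorem of Komlós, Major and Tusnády [9]. It states that $n$ independent uniform variables $U_i$ can be coupled with a Brownian bridge $V^\circ$ so that, for all $z>0$,
$$P\Big[\sup_u\big|\#\{i:U_i\le u\}-nu-\sqrt n\,V^\circ(u)\big|>C\ln n+z\Big]\le Ce^{-z/C}.$$
Apply this to the two ordered samples. We obtain independent standard Brownian motions $V_1,V_2$ on $[0,n]$ such that w.o.p., for all $u\in[0,1]$,
$$\begin{aligned}\#\{i:F(a_i)\le u\}&=nu+V_1(nu)-uV_1(n)+O(\ln^2n),\\ \#\{i:G(c_i)\le u\}&=nu+V_2(nu)-uV_2(n)+O(\ln^2n).\end{aligned}\tag{6}$$
The ordered samples together with $V_1,V_2$ can be taken independent of the rankings, of $\omega$, and of the random numbers of any procedure. Gaussian tail bounds show that w.o.p.
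$$|V_r(t)-V_r(t')|\le(|t-t'|+1)^{1/2}\ln n\qquad(r=1,2;\ 0\le t,t'\le n).\tag{7}$$

For a regular block put
$$b_k=[\Phi(t_{k+1})-\Phi(t_k)]/\ell,\qquad s_k=(b_k+b_k^2)^{1/2},$$
and define $W_k$ on $[0,\ell]$ by
$$s_kW_k(t)=V_2(\Phi(t_k)+b_kt)-V_2(\Phi(t_k))-b_k\big[V_1(t_k+t)-V_1(t_k)\big].$$
Different blocks use increments over nonoverlapping intervals, so the $W_k$ are independent standard Brownian motions. For the remaining blocks take further independent Brownian motions.

For $\theta\in M$ let
$$\Delta(u)=n(\theta-\lambda)\chi(u)+u\phi'(u)V_1(n)-\phi(u)V_2(n).$$
If the $k$th block is regular and (7) holds, put
$$z_k=V_2(\Phi(t_k))-b_kV_1(t_k)+\Delta(t_k/n).$$
Otherwise put $z_k=0$. In all cases $z_k=O(\sqrt n\ln n)$.

The scheme $S_\theta$ is defined as follows. Take for $Q_k$ the second-degree Taylor polynomial of $\Phi+z_k$ at $t_k$. Take $\sigma_k=s_k$ in the regular blocks and $\sigma_k=0$ in the others. Then round all these parameters to multiples of $n^{-2}$. Since $\Phi'''=O(n^{-2})$, throughout the $k$th block we have
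$$Q_k(t)=\Phi(t)+z_k+O(n^{0.1}).\tag{8}$$

LEMMA 4. *W.o.p. $d(x^\theta,\xi(S_\theta,W))\le n^{0.29}$ for all $\theta\in M$.*

PROOF. Let $J(i)$ be the number of profits not exceeding $\theta a_i$. Then $x_i^\theta=1$ exactly when $\rho(i)>J(i)$. Assume (6) and (7), and write $u=i/n$.

The first line of (6), evaluated at $F(a_i)$, gives $nF(a_i)=i+\tilde O(n^{1/2})$. Substituting this back and using (7), we get
$$nF(a_i)=i-V_1(i)+uV_1(n)+\tilde O(n^{1/4}).$$
Taylor's formula for $\phi_\theta(u)$, in both variables, gives
$$nG(\theta a_i)=\Phi(i)+n(\theta-\lambda)\chi(u)+\phi'(u)\big[nF(a_i)-i\big]+\tilde O(1).\tag{9}$$

Suppose that $i$ lies in the regular block $k$. Then $G(\theta a_i)<1$, and the second line of (6) yields
$$J(i)=\Phi(i)-\phi'(u)V_1(i)+V_2(\Phi(i))+\Delta(u)+\tilde O(n^{1/4}).$$
Within the block,
$$\phi'(u)=b_k+O(n^{-0.3}),\qquad \Phi(i)=\Phi(t_k)+b_k(i-t_k)+O(n^{0.4}),$$
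and $\Delta(u)=\Delta(t_k/n)+\tilde O(n^{0.2})$. Hence, by (7),
$$J(i)=\Phi(i)+z_k+s_kW_k(i-t_k)+\tilde O(n^{1/4}).$$
Also $W_k=\tilde O(n^{0.35})$, so the truncation has no effect. By (7) and (8), the curve (4) stays within $\tilde O(n^{1/4})$ of $J(i)$ on $(i-1,i]$. The two vectors can thus differ at $i$ only if $|\rho(i)-J(i)|=\tilde O(n^{1/4})$.

If $i>nu^*+\ell$, then $\theta a_i>1$ by (9), and the curve lies above height $n$. Both vectors have a zero at such $i$.

There remain $O(\ell)$ indices. For these, (6) and (9) give $J(i)=\min(n,\Phi(i))+\tilde O(n^{1/2})$. By (8), a difference at $i$ requires $|\rho(i)-J(i)|=\tilde O(n^{1/2})$.

All differences therefore come from occupied cells in a set of $\tilde O(n^{5/4})$ cells that is determined by the ordered samples. Apply (3) with $r=\lceil n^{0.29}\rceil$, and sum over $\theta\in M$. $\square$

**5.** Next we estimate the probability $q_S$ of the vector just constructed, by comparing $\omega$ with a Poisson process. Let $A$ be the set of cells $(i,j)$ such that $i$ lies in a regular block and
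$$|j-\Phi(i)|\le\sqrt n\ln^2n .$$
In the regular blocks $\ell/C\le\Phi\le n-\ell/C$, so this band does not reach the top or bottom of the square. Put $m=\lfloor\sqrt n\ln^3n\rfloor$. Since $\Phi'$ is bounded away from zero, each row and each column has at most $m$ cells of $A$. By (3), w.o.p. at most $m$ cells of $A$ are occupied.

LEMMA 5. *Let $A'\subset A$ have $r\le m$ cells. The probability that the occupied cells of $A$ are exactly those of $A'$ is at most*
$$n^{-r}e^{-|A|/n}\,e^{C\ln^6n}.$$

PROOF. We may assume that the cells of $A'$ lie in distinct rows and columns. Delete these rows and columns. Let $e_i\le m$ be the number of cells of $A$ left in the $i$th remaining column. Then $|A|-2m^2\le\sum e_i\le nm$.

Brégman's theorem [10] bounds the permanent of a zero-one matrix with column sums $r_i$ by $\prod(r_i!)^{1/r_i}$. Put $\eta(s)=s^{-1}\ln s!$. The number of permutations in question is then at most $\exp\sum_i\eta(n-r-e_i)$. For $n/2\le s<n$, Stirling's formula gives
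$$\eta(s+1)-\eta(s)=\frac{\ln(s+1)-\eta(s)}{s+1}\ge\frac1n-\frac{C\ln n}{n^2}.$$
Therefore
$$\sum_i\eta(n-r-e_i)\le\ln(n-r)!-|A|/n+Cm^2/n.$$
Finally, $(n-r)!/n!\le n^{-r}e^{Cm^2/n}$, and $m^2/n\le\ln^6n$. $\square$

LEMMA 6. *For each $\varepsilon>0$, w.o.p. all the schemes $S=S_\theta$, $\theta\in M$, satisfy*
$$\big|\ln q_S(\xi(S,W))+\kappa In^{1/3}\big|\le\varepsilon n^{1/3}.\tag{10}$$

PROOF. Fix $\theta$. The curve (4) is random only in the regular blocks, and its pieces there are independent. Hence
$$-\ln q_S(\xi(S,W))=\sum_{k\text{ regular}}Z_k .$$
Here $e^{-Z_k}$ is the probability, with $S,W,\omega$ held fixed, that a new copy of $W_k$ separates the points in the $k$th block in the same way as $W_k$ does. Only the points with $|y-Q_k(t)|\le\sigma_k\sqrt n$ matter, and by (8) this region is covered by the cells of $A$. Thus $\sum Z_k$ is a function of $V_1,V_2$ and of the part of $\omega$ in these cells. The same function is defined for any locally finite set of points.

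First replace $\omega$ by a Poisson process of intensity $1/n$ in the plane, independent of $V_1,V_2$. Put
$$\tau_k=(n/\sigma_k)^{2/3},\qquad T_k=\ell/\tau_k,\qquad R_k=(n/\tau_k)^{1/2}.$$
These numbers are not random. The $T_k$ are of order $n^{1/30}$ and the $R_k$ of order $n^{1/6}$, so $R_k\ge T_k^2$. Given $V_1,V_2$, the maps
$$(t,y)\mapsto\Big(\frac{t-t_k}{\tau_k},\ \frac{y-Q_k(t)}{\sigma_k\sqrt{\tau_k}}\Big)$$
carry the points over the regular blocks to independent Poisson processes of intensity 1. These processes are consequently independent of $W$. By Brownian scaling, the $Z_k$ are independent and distributed as $Y_{T_k,R_k}$.

The sum of the $T_k$ is a Riemann sum:
$$\sum T_k=n^{1/3}\sum\frac\ell n\,\sigma_k^{2/3}\sim n^{1/3}\int_0^{u^*}(\phi'+\phi'^2)^{1/3}du=In^{1/3}.$$
In the last step we substituted $u=F(t)$, so that $\phi'(u)=\lambda g(\lambda t)/f(t)$. There are $O(n^{0.3})$ blocks, so Lemmas 1 and 2 give
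$$E\sum\min(Z_k,T_k^2)=(\kappa I+o(1))n^{1/3}.$$
Since $\sum T_k^4=O(n^{13/30})$, Hoeffding's inequality bounds the probability of a deviation $\varepsilon n^{1/3}/2$ from this mean by $2\exp(-n^{7/30}/C)$. By Lemma 2, the probability that some $Z_k$ exceeds $T_k^2$ is at most $\exp(-n^{1/30}/C)$. For the Poisson process, therefore, (10) fails with probability at most $\exp(-n^{1/30}/C)$.

Now $n^{-r}e^{-|A|/n}$ is exactly the probability that the Poisson process has one point in each of $r$ given cells of $A$ and no other points in $A$. Conditionally on this event the points are independent and uniform in their cells, just as for $\omega$. Recall that $\omega$ is also independent of $V_1,V_2$. By Lemma 5, the probability that (10) fails for $\omega$ while at most $m$ cells of $A$ are occupied is at most
$$\exp(C\ln^6n-n^{1/30}/C).$$
Sum this over $\theta\in M$, and add the probability that more than $m$ cells of $A$ are occupied. $\square$

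**6.** The Theorem now follows by the usual counting argument of source coding. Let $\mathcal E$ be the event that some scheme $S$ satisfies both (10) and
$$d(x^*,\xi(S,W))\le n^{0.3}.$$
By Lemmas 3, 4 and 6, $\mathcal E$ holds w.o.p.

On $\mathcal E$ we have $\nu(x^*)\ge\exp(-(\kappa I+\varepsilon)n^{1/3})$. For the procedure $\mathcal P$, (5) gives $N\le L/\nu(x^*)$. Hence $\ln N\le(\kappa I+2\varepsilon)n^{1/3}$. As $\varepsilon$ is arbitrary, this proves (a).

Now take any rank procedure. Condition on the rankings, on the procedure's random numbers, and on $\omega$. This fixes the list and the functions $q_S$, and leaves the distribution of $W$ unchanged. Fix a vector $x$. If $\mathcal E$ holds and $x^*=x$, then $\xi(S,W)=x'$ for some pair $(S,x')$ with
$$d(x,x')\le n^{0.3},\qquad q_S(x')\le\exp(-(\kappa I-\varepsilon)n^{1/3}).$$
There are at most $L$ such pairs, and for each of them the event $\xi(S,W)=x'$ has conditional probability $q_S(x')$. Summing over an initial segment of the list, we obtain
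$$P\big[\mathcal E,\ \ln N\le(\kappa I-2\varepsilon)n^{1/3}\big]\le L\exp(-\varepsilon n^{1/3}).$$
In view of (5), this proves (b).

It remains to derive the Corollary. The three factors inside the braces in the definition of $I$ have integrals at most 1, 1 and 2. Hölder's inequality gives $I\le2^{1/3}$, so
$$\kappa I<1.54\cdot2^{1/3}<2 .$$
The first assertion thus follows from (a). Since always $0\le\ln N\le n$, the Theorem also gives the asymptotics of $\min E\ln N$.

Let $H^*$ be the conditional entropy of $x^*$ given the rankings. If $B_p$ is listed in decreasing order of conditional probability, then the $N$th vector has probability at most $1/N$. Hence $H^*\ge\min E\ln N$. Conversely, for any procedure the weights $1/((n+1)j)$, assigned to the positions $j\le2^n$, have sum at most 1. Gibbs' inequality then gives $H^*\le E\ln N+\ln(n+1)$. Therefore $H^*\sim\kappa In^{1/3}$.
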